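# Sharp Local Limits for Newton Methods Based on the Smallest Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** At points where the smallest singular value of an analytic matrix function is positive and simple, a sharp lower bound for the non-analytic part of the associated Newton map is established. For $\lambda I-A$ the bound becomes a Monge–Ampère inequality. Together with two known inequalities, it describes the derivatives of all orders at such a point. Equality forces a reducing block of size at most two, and every Taylor polynomial of degree $K$ satisfying the strict inequalities is attained by a matrix of size $2K+2$. It is also shown that near a simple eigenvalue, under a non-degeneracy condition, the modified Newton method of Chen and Dai either terminates or has order exactly $2$ or $1+\sqrt2$.

**AMS subject classifications:** 65F15, 15A18, 47A10

**Key words:** Nonlinear eigenvalue problem, smallest singular value, Newton method, resolvent norm, Davis–Wielandt shell.

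## 1. Introduction

Let $T(\lambda)$ be an $n\times n$ matrix depending analytically on a complex variable $\lambda$. The nonlinear eigenvalue problem (NEP) asks for $\lambda$ and $x\neq0$ such that

$$T(\lambda)x=0. \tag{1.1}$$

The standard problem is the case $T(\lambda)=\lambda I-A$. Polynomial, delay and other problems are surveyed in Ref. [8].

The eigenvalues are the zeros of $\sigma(\lambda)=\sigma_{\min}(T(\lambda))$. Guo *et al.* [7] computed them by iterating the Newton map

$$N(\lambda)=\lambda-\frac{\sigma(\lambda)}{u^HT'(\lambda)v}, \tag{1.2}$$

where $u$ and $v$ are the corresponding unit left and right singular vectors. A variant with signed singular values is due to Ooi *et al.* [12]. Chen and Dai [4] replaced the singular value decomposition (SVD) by one sweep of inverse iteration and obtained locally quadratic convergence.

Their analysis starts from the assertion that $T$ has an analytic SVD [4, Lemma 3.1]. This is true for a real parameter [3], but not for a complex one, as $T(\lambda)=\lambda$ shows. In the scalar case nothing is lost, since $N=\lambda-T/T'$ is still analytic. For $n\ge2$, we ask what can be said about the derivatives of $\sigma$ and $N$ in place of analyticity, and how far the convergence order in [4] can be raised.

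Three general facts are known for $T(\lambda)=\lambda I-A$. The function $\sigma$ is $1$-Lipschitz, $\sigma^2-|\lambda|^2$ is concave, and $\log\sigma$ is superharmonic off the spectrum — cf. Refs. [2,11,14]. Identify $\mathbb C$ with $\mathbb R^2$ and set

$$H_\sigma=I-\tfrac12\nabla^2(\sigma^2).$$

Where $\sigma$ is smooth, these facts read

$$|\nabla\sigma|\le1,\qquad H_\sigma\succeq0,\qquad \operatorname{tr}H_\sigma\ge2\big(1-|\nabla\sigma|^2\big). \tag{1.3}$$

Cornean *et al.* [5] added that the resolvent norm grows at least quadratically in some direction. We show that wherever $\sigma$ is positive and simple, the last inequality in (1.3) can be strengthened to

$$\det H_\sigma\ge\big(1-|\nabla\sigma|^2\big)^2. \tag{1.4}$$

This is a special case of a lower bound for $|\partial N/\partial\bar\lambda|$, which holds for every NEP at such points whenever $N$ is defined.

Our main result is that no further improvement is possible, even with derivatives of higher order. If equality holds in (1.4), then $\sigma$ is locally the smallest singular value of a block of size at most two. If the inequalities are strict, any finite number of higher derivatives can be prescribed arbitrarily.

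Geometrically, (1.4) says that the corresponding part of the boundary of the Davis–Wielandt shell [6] has non-positive curvature in hyperbolic space. For non-normal $2\times2$ matrices this boundary is known to be a tube or a horosphere, and hence flat — cf. Lakos [10]. We are not aware of an earlier form of (1.4) for larger matrices, or of its converse.

The lower bound is proved in Section 2, and the matrices showing its completeness are constructed in Section 3. Section 4 gives the exact order of the modified Newton method at a non-degenerate simple eigenvalue. It also confirms the convergence theorem of [4] without an analytic SVD. Examples and conclusions follow in Sections 5 and 6.

## 2. A Lower Bound for the Non-Analytic Part of the Newton Map

We write $\|\cdot\|$ for the Euclidean norm and $\partial,\bar\partial$ for the Wirtinger derivatives. A point $\lambda$ is called *regular* if $\sigma(\lambda)$ is a positive and simple singular value. Near such a point $\sigma$ is real analytic. The two methods under discussion are as follows.

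**Algorithm 2.1** (Guo *et al.* [7]). Given $\lambda_0$, set $\lambda_{k+1}=N(\lambda_k)$ for $k=0,1,\ldots$.

**Algorithm 2.2** (Chen and Dai [4, Algorithm 2.3]). Given $\lambda_0$, let $u_0,v_0$ be unit singular vectors for $\sigma(\lambda_0)$. For $k=0,1,\ldots$:

1. Set $\lambda_{k+1}=\lambda_k-u_k^HT(\lambda_k)v_k\big/u_k^HT'(\lambda_k)v_k$.
2. Obtain $v_{k+1}$ by normalising $T(\lambda_{k+1})^{-1}u_k$.
3. Obtain $u_{k+1}$ by normalising $T(\lambda_{k+1})^{-H}v_{k+1}$.

Fix a regular point $\lambda$ and write

$$T(\lambda)=\sigma uv^H+\sum_{j<n}s_ju_jv_j^H,\qquad s_j>\sigma,$$

for an SVD. With all derivatives taken at $\lambda$, put

$$c=u^HT'v,\quad d=u^HT''v,\quad a_j=u^HT'v_j,\quad b_j=u_j^HT'v,$$

$$\rho=\sum_{j<n}\big(|a_j|^2+|b_j|^2\big),\qquad m=\sigma^2\sum_{j<n}\frac{|a_j|^2+|b_j|^2}{s_j^2-\sigma^2},\qquad g=2\sigma\sum_{j<n}\frac{s_ja_jb_j}{s_j^2-\sigma^2}.$$

Note that $\rho=\|T'v\|^2+\|T'^Hu\|^2-2|c|^2$. The next expansion is standard — cf. Refs. [9,13].

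**Lemma 2.1.** *At a regular point,*

$$\sigma(\lambda+z)^2=\sigma^2+2\sigma\operatorname{Re}(cz)+(|c|^2-m)|z|^2+\operatorname{Re}\big((\sigma d-g)z^2\big)+\mathcal O(|z|^3). \tag{2.1}$$

*Proof.* The first-order change of $T^HT$ is $zT^HT'+\bar zT'^HT$. Its entry between $v_j$ and $v$ is $s_jb_jz+\sigma\bar a_j\bar z$. The perturbation formula for a simple eigenvalue gives

$$\sigma(\lambda+z)^2=\sigma^2+2\sigma\operatorname{Re}(cz)+\sigma\operatorname{Re}(dz^2)+\|T'v\|^2|z|^2-\sum_{j<n}\frac{|s_jb_jz+\sigma\bar a_j\bar z|^2}{s_j^2-\sigma^2}+\mathcal O(|z|^3).$$

Expanding the squares and using $\|T'v\|^2=|c|^2+\sum|b_j|^2$, we obtain (2.1). □

**Lemma 2.2.** *We have*

$$|g|^2\le m(m+\rho). \tag{2.2}$$

*If $\rho>0$ and equality holds, there are $\tau>\sigma$ and $\theta$ with $|\theta|=1$ such that $s_j=\tau$ and $b_j=\theta\bar a_j$ whenever $(a_j,b_j)\ne(0,0)$.*

*Proof.* Let $\pi_j=(|a_j|^2+|b_j|^2)/(s_j^2-\sigma^2)$. Then $m=\sigma^2\sum\pi_j$ and $m+\rho=\sum s_j^2\pi_j$. Therefore,

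$$|g|\le\sigma\sum s_j\pi_j\le\sqrt{m(m+\rho)}.$$

Equality in the first step requires $|a_j|=|b_j|$ and a common argument of the non-zero products $a_jb_j$. Equality in the Cauchy–Schwarz step requires $s_j$ to be constant where $\pi_j>0$. □

**Theorem 2.1.** *Let $\lambda$ be a regular point with $c\ne0$, and let $t=\rho/(2|c|^2)$. Then*

$$|\bar\partial N|\ \ge\ \Big(t^2+\big|\partial N-\sigma d/c^2\big|^2\Big)^{1/2}-t. \tag{2.3}$$

*Moreover, $\bar\partial N=0$ at $\lambda$ if and only if $T'v$ is parallel to $u$ and $T'^Hu$ is parallel to $v$.*

*Proof.* Let $S=\sigma^2$. By (2.1), $\partial S=\sigma c$, $\partial\bar\partial S=|c|^2-m$ and $\partial^2S=\sigma d-g$. Since $N=\lambda-S/\partial S$, it follows that

$$\partial N=\frac{\sigma d-g}{c^2},\qquad \bar\partial N=-\frac m{c^2}. \tag{2.4}$$

Dividing (2.2) by $|c|^4$ gives $|\partial N-\sigma d/c^2|^2\le|\bar\partial N|^2+2t|\bar\partial N|$, which is (2.3). Finally, $m=0$ exactly when all $a_j$ and $b_j$ vanish. □

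The term $\sigma d/c^2$ is the derivative of the scalar Newton map for $u^HT(\cdot)v$ with frozen vectors. Thus any deviation of $\partial N$ from the scalar formula forces a non-analytic part.

For $T(\lambda)=\lambda I-A$ we have $d=0$ and $|\nabla\sigma|=|c|$. Writing $\delta=1-|c|^2$, we also have $\rho=2\delta$. By (2.1), the quadratic form of $H_\sigma$ is

$$H_\sigma[z]=(\delta+m)|z|^2+\operatorname{Re}(gz^2), \tag{2.5}$$

and its eigenvalues are $\delta+m\pm|g|$.

**Theorem 2.2.** *Let $\lambda$ be a regular point of $\lambda I-A$. Then (1.4) holds at $\lambda$. Equality holds if and only if $\mathscr E=\operatorname{span}\{u,v\}$ is invariant under $A$ and $A^H$. In that case $\sigma$ coincides near $\lambda$ with the smallest singular value of the restriction to $\mathscr E$.*

*Proof.* By (2.5) and (2.2),

$$\det H_\sigma-\delta^2=m(m+2\delta)-|g|^2\ge0.$$

If $\delta=0$, then $u$ is parallel to $v$, equality holds, and $\mathscr E$ is invariant.

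Let $\delta>0$ and assume equality. Put $a=\sum\bar a_jv_j$ and $b=\sum b_ju_j$. Then $u=\bar cv+a$ and $v=cu+b$, so that

$$\mathscr E=\operatorname{span}\{v,a\}=\operatorname{span}\{u,b\}.$$

Lemma 2.2 gives $Ta=\tau\bar\theta b$ and $T^Hb=\tau\theta a$. Together with $Tv=\sigma u$ and $T^Hu=\sigma v$, this proves the invariance.

Conversely, let $\mathscr E$ be invariant under $A$ and $A^H$. Since $\sigma$ is simple, it belongs to this block at all nearby points. For a $2\times2$ matrix, the sums have one term and $|a_1|=|b_1|$. Hence equality holds in (2.2). □

We view the Davis–Wielandt shell in the upper half-space, as the set

$$\mathscr S=\Big\{\Big(x^HAx,\ \big(\|Ax\|^2-|x^HAx|^2\big)^{1/2}\Big):\ \|x\|=1\Big\}.$$

Then $\sigma(\lambda)$ is the Euclidean distance from $(\lambda,0)$ to $\mathscr S$.

**Corollary 2.1.** *As $\lambda$ varies near a regular point with $|c|<1$, the nearest points of $\mathscr S$ form a smooth surface. Its Gaussian curvature in the hyperbolic metric is $\delta^2/\det H_\sigma-1\le0$.*

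*Proof.* The nearest point comes from $x=v$. It equals $(\zeta,\eta)$ with $\zeta=\lambda-\frac12\nabla(\sigma^2)$ and $\eta=\sigma\sqrt\delta$. The Jacobian of $\lambda\mapsto\zeta$ is the invertible matrix $H_\sigma$, so the surface is a graph $\eta(\zeta)$.

Differentiating $|\lambda-\zeta|^2+\eta^2=\sigma^2$ gives $\eta\nabla\eta=\lambda-\zeta$. Hence

$$1+|\nabla\eta|^2=\delta^{-1},\qquad I+\nabla\eta\nabla\eta^{\mathsf T}+\eta\nabla^2\eta=H_\sigma^{-1}.$$

The hyperbolic fundamental forms of a graph are

$$\frac{I+\nabla\eta\nabla\eta^{\mathsf T}}{\eta^2}\qquad\text{and}\qquad\frac{I+\nabla\eta\nabla\eta^{\mathsf T}+\eta\nabla^2\eta}{\eta^2(1+|\nabla\eta|^2)^{1/2}}.$$

The ratio of the second determinant to the first is $\delta^2/\det H_\sigma$, and the Gauss equation completes the proof. □

## 3. Sharpness to All Orders

We call a real $C^2$ function $\psi$ *admissible* at $\lambda_0$ if, at this point,

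$$\psi>0,\qquad|\nabla\psi|<1,\qquad H_\psi\succ0,\qquad\det H_\psi>\big(1-|\nabla\psi|^2\big)^2.$$

Define $c=2\partial\psi$ and $\delta=1-|c|^2$, and define $m,g$ by (2.5) with $H_\psi$ in place of $H_\sigma$. Then $m=-\psi^2\partial\bar\partial\log\psi^2$. For $\psi>0$, admissibility is equivalent to

$$|c|<1,\qquad m>0,\qquad|g|^2<m(m+2\delta). \tag{3.1}$$

The construction has two steps. We first find a $2\times2$ matrix whose smallest singular value touches $\psi$ from above. We then couple several copies of it so that the difference disappears to the required order.

Given numbers $\tau>\sigma>0$, $|c|<1$ and $|\omega|=1$, put

$$\Omega=\begin{pmatrix}-\bar c\,\omega^2&\omega\sqrt\delta\\ \omega\sqrt\delta&c\end{pmatrix},\qquad A_0=\lambda_0I-\Omega^H\operatorname{diag}(\tau,\sigma),\qquad\varphi(\lambda)=\sigma_{\min}(\lambda I-A_0). \tag{3.2}$$

The matrix $\Omega$ is unitary. At $\lambda_0$, the left singular vectors $u_1,u$ are the columns of $\Omega^H$, and the right ones $v_1,v$ are the columns of $I$. Let $u(z),v(z)$ be real-analytic unit singular vectors for $\varphi(\lambda_0+z)$ with $u(0)=u$ and $v(0)=v$.

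**Lemma 3.1.** *Fix $\sigma$ and $c$. Then $\varphi=\sigma$ and $2\partial\varphi=c$ at $\lambda_0$, and the following assertions hold.*

*(a) As $\tau$ and $\omega$ vary, $H_\varphi(\lambda_0)$ runs through all positive definite matrices of determinant $\delta^2$ except $\delta I$.*

*(b) Matrices $A_0$ with different $H_\varphi(\lambda_0)$ have no common eigenvalue.*

*(c) We have $v_1^Hv(z)=\beta(z)+\mathcal O(|z|^2)$, where $\beta:\mathbb C\to\mathbb C$ is real-linear and invertible.*

*Proof.* Here $u^Hv=c$ and $a_1=b_1=\omega\sqrt\delta$. Consequently,

$$g=\frac{2\delta\sigma\tau\omega^2}{\tau^2-\sigma^2},\qquad\delta+m=\sqrt{\delta^2+|g|^2}.$$

The number $g$ takes every non-zero complex value, so (a) follows from (2.5).

Expanding the determinant shows that $\lambda_0+z$ is an eigenvalue of $A_0$ exactly when

$$\sigma+cz=\frac{\omega^2}{\tau}\,z(z+\sigma\bar c).$$

The left-hand side does not vanish at $z=0$ or at $z=-\sigma\bar c$. Hence one eigenvalue determines $\omega^2/\tau$, and with it $g$ and $m$. This proves (b).

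First-order perturbation theory gives $\beta(z)=-(\tau b_1z+\sigma\bar a_1\bar z)/(\tau^2-\sigma^2)$. This map is invertible since $\tau|b_1|>\sigma|a_1|$. □

The coupling uses a truncated harmonic oscillator. The idea of representing polynomials by expectations in its coherent states goes back to Berezin [1]. Let $e_0,\ldots,e_K$ be the standard basis of $\mathbb C^{K+1}$, and define $Je_0=0$ and $Je_j=\sqrt j\,e_{j-1}$. Then $J^HJ=\operatorname{diag}(0,1,\ldots,K)$. For small $\xi\in\mathbb C$ and a small Hermitian matrix $P$, let $\Lambda(\xi,P)$ be the smallest eigenvalue of

$$J^HJ-\xi J^H-\bar\xi J+P.$$

Taylor polynomials are always taken in the real and imaginary parts of the variable.

**Lemma 3.2.** *We have $\Lambda(\xi,0)=-|\xi|^2+\mathcal O(|\xi|^{2K+2})$. The map sending $P$ to the Taylor polynomial of degree $K$ of $\Lambda(\cdot,P)$ at $0$ has a surjective derivative at $P=0$.*

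*Proof.* For $P=0$ the matrix equals $(J-\xi I)^H(J-\xi I)-|\xi|^2I$. The vector $x=\sum_{j=0}^K\xi^je_j/\sqrt{j!}$ satisfies

$$(J-\xi I)x=-\xi^{K+1}e_K/\sqrt{K!}.$$

This gives the first assertion.

The other eigenvalues are close to $1,\ldots,K$. Hence a lowest unit eigenvector equals $x/\|x\|+\mathcal O(|\xi|^{K+1})$, and the derivative of $\Lambda$ in the direction $P$ is

$$\frac1{\|x\|^2}\sum_{i,j=0}^K\frac{P_{ij}\,\bar\xi^{\,i}\xi^j}{\sqrt{i!\,j!}}+\mathcal O(|\xi|^{K+1}).$$

The sum can be any real polynomial of degree at most $K$. Multiplication by $\|x\|^{-2}$ is invertible modulo terms of higher degree. □

**Theorem 3.1.** *Let $K\ge2$, and let $\psi$ be a real polynomial of degree at most $K$. There is a matrix $A$ for which $\lambda_0$ is regular and $\psi$ is the Taylor polynomial of degree $K$ of $\sigma_{\min}(\lambda I-A)$ at $\lambda_0$ if and only if one of the following holds.*

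*(i) The polynomial $\psi$ is admissible at $\lambda_0$.*

*(ii) The polynomial $\psi$ arises in this way from a matrix of size one or two.*

*In case (i), the matrix $A$ can be chosen of size $2K+2$.*

*Proof.* Suppose that $A$ exists. If equality holds in (1.4), Theorem 2.2 gives (ii). Otherwise $|g|^2<m(m+2\delta)$. This forces $m>0$ and hence $\delta>0$, so (3.1) holds.

It remains to construct $A$ in case (i). We may assume that $\lambda_0=0$. Put $\sigma=\psi(0)$ and $c=2\partial\psi(0)$.

*Step 1. The touching matrix.* The matrix $\delta H_\psi/\sqrt{\det H_\psi}$ has determinant $\delta^2$ and lies strictly below $H_\psi$. The same is true of all nearby matrices of this determinant. By Lemma 3.1(a), we can therefore choose $A_0$ in (3.2) with $H_\varphi\prec H_\psi$ at $0$. Since $\varphi$ and $\psi$ agree to first order,

$$\psi(z)-\varphi(z)=-|\ell(z)|^2+\mathcal O(|z|^3) \tag{3.3}$$

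for an invertible real-linear map $\ell:\mathbb C\to\mathbb C$.

By Lemma 3.1(c), we can write $\ell=\mu\beta+\nu\bar\beta$ with constants $\mu,\nu\in\mathbb C$. The matrix $L=-2(\mu J^H+\bar\nu J)$ then satisfies

$$\tfrac12\big(\beta(\zeta)L+\overline{\beta(\zeta)}L^H\big)=-\ell(\zeta)J^H-\overline{\ell(\zeta)}J,\qquad\zeta\in\mathbb C. \tag{3.4}$$

For real $\varepsilon$ and a Hermitian matrix $W$ of size $K+1$, set

$$A=A_0\otimes I-\varepsilon\,uv_1^H\otimes L-\varepsilon^2\,uv^H\otimes W. \tag{3.5}$$

*Step 2. The small singular values of $zI-A$.* Write

$$\widehat X=\begin{pmatrix}0&X\\X^H&0\end{pmatrix}.$$

The $4\times4$ matrix $\widehat{zI-A_0}$ has the simple eigenvalue $\varphi(z)$ with unit eigenvector $f(z)=(u(z),v(z))/\sqrt2$. Complete $f(z)$ to a real-analytic orthonormal basis. In this basis the matrix is $\varphi(z)\oplus D(z)$, where $D(0)-\sigma I$ is invertible.

The compression of $\widehat{X\otimes Y}$ to $f(z)\otimes\mathbb C^{K+1}$ is the Hermitian part of $\big(u(z)^HXv(z)\big)Y$. The scalar factor is $\beta(z)+\mathcal O(|z|^2)$ for $X=uv_1^H$, and $1+\mathcal O(|z|)$ for $X=uv^H$.

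Now put $z=\varepsilon\zeta$, and let $t$ be real. By (3.4), the matrix $\widehat{zI-A}-(\varphi(z)+\varepsilon^2t)I$ has the block form

$$\begin{pmatrix}\varepsilon^2\big(W-\ell(\zeta)J^H-\overline{\ell(\zeta)}J-tI+\mathcal O(\varepsilon)\big)&\varepsilon\big(E+\mathcal O(\varepsilon)\big)\\[2pt] \varepsilon\big(E^H+\mathcal O(\varepsilon)\big)&(D(0)-\sigma I)\otimes I+\mathcal O(\varepsilon)\end{pmatrix}.$$

Here $E$ does not depend on $\zeta,\varepsilon,W$ or $t$, and all remainders are real analytic in these variables. Choose

$$W=E\big((D(0)-\sigma I)^{-1}\otimes I\big)E^H+J^HJ+P,$$

with $P$ Hermitian. The Schur complement of the lower right block, divided by $\varepsilon^2$, is the Hermitian matrix

$$J^HJ-\ell(\zeta)J^H-\overline{\ell(\zeta)}J+P-tI+\mathcal O(\varepsilon).$$

At $(\zeta,\varepsilon,P)=0$, its determinant has the simple roots $t=0,1,\ldots,K$. By the implicit function theorem, they continue to real-analytic functions $t_0<\cdots<t_K$ of $(\zeta,\varepsilon,P)$. Moreover,

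$$t_0(\zeta,0,P)=\Lambda(\ell(\zeta),P). \tag{3.6}$$

For small $\varepsilon\ne0$, we have thus found $K+1$ distinct singular values $\varphi(z)+\varepsilon^2t_j$ of $zI-A$ near $\sigma$. The other $K+1$ singular values are near $\tau$. Hence $0$ is regular and, for small $\zeta$,

$$\sigma_{\min}(\varepsilon\zeta I-A)=\varphi(\varepsilon\zeta)+\varepsilon^2t_0(\zeta,\varepsilon,P). \tag{3.7}$$

*Step 3. Matching the Taylor polynomial.* Let $\Phi(\varepsilon,P)$ be the Taylor polynomial of degree $K$, in $\zeta$ at $0$, of

$$t_0(\zeta,\varepsilon,P)-\varepsilon^{-2}(\psi-\varphi)(\varepsilon\zeta).$$

By (3.3), $\Phi$ extends analytically to $\varepsilon=0$. Relation (3.6) and Lemma 3.2 show that $\Phi(0,0)=0$. Since $\ell$ is invertible, they also show that the derivative of $\Phi$ in $P$ is surjective there.

The implicit function theorem provides $P(\varepsilon)\to0$ with $\Phi(\varepsilon,P(\varepsilon))=0$. Fix a small $\varepsilon\ne0$. By (3.7), the matrix (3.5) has the required Taylor polynomial. □

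The size $2K+2$ is optimal up to a factor of about four. Indeed, the admissible polynomials form an open set of dimension $(K+1)(K+2)/2$, while the Taylor polynomial depends smoothly on the $2n^2$ real entries of $A$. Almost all of them therefore require $n>K/2$.

We now return to the Newton map. By (2.4), every NEP satisfies

$$\bar\partial\,\frac1{\lambda-N(\lambda)}=-\frac m{\sigma^2}\le0$$

at regular points with $c\neq0$. Apart from the borderline case $m=0$, nothing more can be said about finitely many derivatives of $N$ alone, even for the standard problem.

**Corollary 3.1.** *Let $M$ be a smooth map near $\lambda_0$ with $M(\lambda_0)\ne\lambda_0$, and let $\bar\partial\big(1/(\lambda-M)\big)$ be real and negative. For every $K\ge1$, there is a matrix $A$ of size $2K+4$ such that the Newton map of $\lambda I-A$ agrees with $M$ at $\lambda_0$ to order $K$.*

*Proof.* The real form $\operatorname{Re}\big(d\lambda/(\lambda-M)\big)$ is closed. Hence $1/(\lambda-M)=\partial\log\psi^2$ for a positive function $\psi$, and this function has $m>0$. Replacing $\psi$ by $t\psi$ multiplies $c$ by $t$, and $m,g$ by $t^2$. Thus (3.1) holds for small $t>0$. Apply Theorem 3.1 with degree $K+1$. □

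The construction also limits every method that uses derivatives of $\sigma$ at a single point.

**Corollary 3.2.** *Let $\psi$ be smooth and admissible at $\lambda_0$. There is an $r>0$, depending only on the derivatives of $\psi$ at $\lambda_0$ of order at most two, with the following property. For every $K\ge2$, there are two matrices of size $2K+2$ whose functions $\sigma$ agree with $\psi$ at $\lambda_0$ to order $K$, and whose spectra are at distance at least $2r$. Thus any estimate computed from these derivatives misses the spectrum of one of them by at least $r$.*

*Proof.* In Step 1, make two choices of $A_0$ with different $H_\varphi$. Their spectra are disjoint by Lemma 3.1(b). Let $3r$ be the distance between them. As $\varepsilon\to0$, the eigenvalues of (3.5) tend to those of $A_0$. □

If operators are allowed, the whole function can be matched locally.

**Corollary 3.3.** *A $C^2$ function that is admissible at $\lambda_0$ coincides near $\lambda_0$ with $\|(\lambda I-A)^{-1}\|^{-1}$ for a bounded Hilbert space operator $A$.*

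*Proof.* Choose $\tau,\omega$ as in Step 1. For $\mu$ near $\lambda_0$, define $A_\mu$ and $\varphi_\mu$ by (3.2) with base point $\mu$, $\sigma=\psi(\mu)$ and $c=2\partial\psi(\mu)$. By continuity, there is a closed disc centred at $\lambda_0$ on which $\varphi_\mu^2-\psi^2$ is convex for every $\mu$ in the disc. This function and its gradient vanish at $\mu$. Hence $\varphi_\mu\ge\psi$ on the disc, with equality at $\mu$. Take the direct sum of the $A_\mu$ over a countable dense subset of the disc. □

## 4. Exact Order of the Modified Newton Method

Let $\lambda_*$ be a simple eigenvalue of (1.1) with unit left and right eigenvectors $u_*,v_*$. By Keldysh's theorem [8], $c_*=u_*^HT'(\lambda_*)v_*\ne0$, and the function

$$F(w)=c_*\,w\,T(\lambda_*+w)^{-1}=v_*u_*^H+wG+w^2G_2+\cdots$$

is analytic near $0$. Put

$$h=v_*^HGu_*,\quad h_2=v_*^HG_2u_*,\quad p=(I-u_*u_*^H)G^Hv_*,\quad q=(I-v_*v_*^H)Gu_*.$$

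We call $\lambda_*$ *non-degenerate* if $T'(\lambda_*)^Hu_*$ is not a multiple of $v_*$. For $\lambda I-A$, this only excludes eigenvalues with parallel left and right eigenvectors. For those, both algorithms started nearby terminate in one step.

**Lemma 4.1.** *The eigenvalue $\lambda_*$ is non-degenerate if and only if $p\ne0$.*

*Proof.* Comparing the terms of order $w$ in $FT=c_*wI$ gives

$$GT(\lambda_*)+v_*u_*^HT'(\lambda_*)=c_*I.$$

Therefore, $T(\lambda_*)^Hp=\bar c_*v_*-T'(\lambda_*)^Hu_*$. The right-hand side is minus the component of $T'(\lambda_*)^Hu_*$ orthogonal to $v_*$. It remains to note that $T(\lambda_*)^H$ is injective on $u_*^\perp$. □

**Theorem 4.1.** *Let $\lambda_*$ be simple, let $\lambda_0\neq\lambda_*$ be sufficiently close to it, and write $w_k=\lambda_k-\lambda_*$ for the errors of Algorithm 2.2. The algorithm either reaches $\lambda_*$ or converges to it at least quadratically. As long as $w_k\ne0$,*

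$$w_{k+1}=-w_k^2\Big(h+\|p\|^2\,\bar w_{k-1}+\mathcal O(|w_{k-1}|^2)\Big),\qquad k\ge1. \tag{4.1}$$

*If $\lambda_*$ is non-degenerate and $w_1\ne0$, there is a $C>0$ such that $|w_{k+1}|\ge C|w_k|^2|w_{k-1}|$ for all $k\ge1$, and*

$$\lim_{k\to\infty}\frac{\log|w_{k+1}|}{\log|w_k|}=\begin{cases}2,&h\ne0,\\1+\sqrt2,&h=0.\end{cases}$$

*Proof.* Set $u_{-1}=u_0$. Then, for every $k\geq0$, the vector $v_k$ is parallel to $T^{-1}u_{k-1}$ and $u_k$ is parallel to $T^{-H}v_k$, where $T=T(\lambda_k)$. The second fact gives

$$\frac{u_k^HT'v_k}{u_k^HTv_k}=v_k^HT^{-1}T'v_k.$$

Write $u_{k-1}$ as a multiple of $u_*+\eta_{k-1}$ with $\eta_{k-1}\perp u_*$, and let $x(w)=F(w)(u_*+\eta_{k-1})$. Using $T^{-1}T'T^{-1}=-(T^{-1})'$, we find

$$v_k^HT^{-1}T'v_k=\frac1{w_k}-\gamma_k,\qquad\gamma_k=\frac{x(w_k)^Hx'(w_k)}{\|x(w_k)\|^2}.$$

Consequently,

$$w_{k+1}=-\frac{\gamma_kw_k^2}{1-\gamma_kw_k}. \tag{4.2}$$

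Suppose that $\|\eta_{k-1}\|\le1$ and that $w_k$ is small. Then $x(w_k)=v_*+\mathcal O(|w_k|)$. Since $u_k$ is parallel to $F(w_k)^Hx(w_k)$, we obtain

$$\gamma_k=h+p^H\eta_{k-1}+\mathcal O(|w_k|),\qquad\eta_k=\bar w_kp+\mathcal O(|w_k|^2), \tag{4.3}$$

with uniform constants.

The assumption holds for $k=0$, because $u_0$ is a dominant right singular vector of $F(w_0)=v_*u_*^H+\mathcal O(|w_0|)$. By (4.2) and (4.3), it is preserved at each step, and $w_{k+1}=\mathcal O(|w_k|^2)$. Inserting the formula for $\eta_{k-1}$ into that for $\gamma_k$ gives (4.1).

Now let $p\ne0$. The lower bound and the limit for $h\neq0$ follow directly from (4.1). If $h=0$, the numbers $l_k=-\log|w_k|$ tend to infinity and satisfy $l_{k+1}=2l_k+l_{k-1}+\mathcal O(1)$. Hence the ratios $r_k=l_{k+1}/l_k$ satisfy $r_k=2+1/r_{k-1}+o(1)$, and they converge to $1+\sqrt2$. □

**Corollary 4.1.** *Near a simple eigenvalue, the Newton map of Algorithm 2.1 satisfies*

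$$N(\lambda_*+w)-\lambda_*=-w^2\Big(h+2h_2w+\big(\|p\|^2+\|q\|^2\big)\bar w+\mathcal O(|w|^2)\Big). \tag{4.4}$$

*Hence its largest error on the circle $|w|=r$ is at least $(\|p\|^2+\|q\|^2)r^3-\mathcal O(r^4)$.*

*Proof.* Use (4.2) with $k=0$ and $w_0=w$. Here $\eta_{-1}=\bar wp+\mathcal O(|w|^2)$. Up to $\mathcal O(|w|^2)$,

$$x=v_*+wGu_*,\qquad x'=Gu_*+\bar wGp+2wG_2u_*.$$

It follows that

$$\gamma_0=h+(2h_2-h^2)w+\big(\|p\|^2+\|q\|^2\big)\bar w+\mathcal O(|w|^2),$$

which gives (4.4). For the last assertion, put $w=re^{i\vartheta}$ and take the Fourier coefficient of $e^{i\vartheta}$. □

## 5. Examples

All calculations in this section are exact.

**Example 5.1.** For $A=\begin{pmatrix}0&2\\0&0\end{pmatrix}$, put $R=(1+|\lambda|^2)^{1/2}$. Then

$$\sigma=R-1,\qquad N(\lambda)=\frac\lambda{1+R},\qquad\det H_\sigma=R^{-4}=\big(1-|\nabla\sigma|^2\big)^2.$$

The Newton map is not analytic on any open set, and (2.3) is an equality at every $\lambda\ne0$.

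**Example 5.2.** Let $\lambda=x+iy$ and $\psi^2=1-\alpha x^2+\frac25y^2$. The origin is a critical point, where the Newton step is undefined. For $\alpha>2/5$, all the inequalities (1.3) hold strictly near it. However, (1.4) requires $\alpha\ge2/3$.

Thus for $2/5<\alpha<2/3$, no function $\sigma_{\min}(\lambda I-A)$ that is regular at $0$ agrees with $\psi$ there even to second order. For $\alpha>2/3$, agreement to any prescribed order is possible.

**Example 5.3.** Consider the eigenvalue $\lambda_*=0$ of

$$A=\begin{pmatrix}0&1&1\\0&1&0\\0&0&-1\end{pmatrix}.$$

Here $v_*=(1,0,0)^{\mathsf T}$, $u_*=(1,-1,1)^{\mathsf T}/\sqrt3$ and $G=-A/\sqrt3$. This gives $h=0$, $\|p\|^2=2/3$ and $\|q\|^2=2/9$, while $h_2=2/3$. To leading order, the errors of Algorithms 2.1 and 2.2 satisfy, respectively,

$$w_{k+1}=-w_k^2\big(\tfrac43w_k+\tfrac89\bar w_k\big)\qquad\text{and}\qquad w_{k+1}=-\tfrac23w_k^2\bar w_{k-1}.$$

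The second case of Theorem 4.1 therefore occurs. Replacing the SVD by one sweep lowers the order in this example from $3$ to $1+\sqrt2$.

**Example 5.4.** The results of Section 3 cannot be made global. For $0<\varepsilon<1$, let

$$\psi=t\,(|\lambda|^2+\varepsilon^4)^{-1/4}.$$

Since $\Delta\log\psi<0$, this function is admissible on the whole closed unit disc when $t$ is small.

Suppose that an analytic $T$ satisfies $\psi/C\le\sigma\le C\psi$ on the disc. Then $Y=tT^{-1}$ has $\|Y(0)\|\le C\varepsilon$ and $\|Y\|\le2C$. The Schwarz lemma gives $\|Y(\varepsilon)\|\le4C\varepsilon$, whereas $\|Y(\varepsilon)\|\ge\sqrt\varepsilon/C$. Hence $C\ge\varepsilon^{-1/4}/2$, which is unbounded as $\varepsilon\to0$.

## 6. Conclusion

At regular points where it is defined, the Newton map based on the smallest singular value obeys the sharp lower bound (2.3) in place of analyticity. For the standard eigenvalue problem, the resulting inequality and its equality case complete the description of the Taylor polynomials of $\sigma$ at regular points. This description is local, and a global characterisation is not obtained here. Near a non-degenerate simple eigenvalue, the non-terminating iterates of the modified Newton method converge with order exactly $2$ or $1+\sqrt2$.
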